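# Local convergence of Newton's method beyond the one-dimensional radius under a weak majorant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in real Banach spaces under a center and a radial majorant condition. The radial condition turns out to control the linearization error across rays as well as along them. This yields a convergence radius at least as large as those of Ferreira and of Argyros and Hilout. Under a geometric criterion it exceeds the best radius valid for scalar equations, and for some majorants it is infinite although the scalar radius is finite.

In real Hilbert spaces of dimension at least two, convergence is global if the conditions hold on the whole space with a majorant $f$ satisfying $f'<0$ and $|t-f(t)/f'(t)|\le\kappa t$ for all $t>0$, where $\kappa<\kappa^*=1.0530\ldots$. The constant $\kappa^*$ is best possible; on the line the corresponding constant is $1$. For one majorant with continuous positive second derivative, we also decide when the scalar radius stays optimal in these spaces, up to arbitrarily small perturbations of the majorant. For Lipschitz and Hölder majorants the scalar radius cannot be exceeded.

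**MSC:** 65J15, 47J25, 49M15

**Keywords:** Newton's method; Banach space; majorant condition; radius of convergence; sharp constant

## 1. Introduction

Let $\mathcal X\neq\{0\}$ and $\mathcal Y$ be real Banach spaces, let $\mathcal D\subset\mathcal X$ be open, and let $F:\mathcal D\to\mathcal Y$ be Fréchet-differentiable. Our subject is the computation of an isolated solution $x^*$ of
$$F(x)=0. \tag{1.1}$$

Such equations arise from differential and integral equations, equilibrium models and optimality conditions, and they nearly always have more than one unknown. The standard tool for them is Newton's method (NM)
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$
A local convergence theorem supplies a ball about $x^*$ in which every starting point is safe.

For a Lipschitz derivative, the radius $2/(3L)$ goes back to Rheinboldt [7] and to Traub and Woźniakowski [10]. Wang [11] replaced $L$ by a nondecreasing function, and Wang and Li [12] removed the monotonicity. Ferreira [3,4] worked with a majorant function $f$, whose derivative in [4] need not be convex. Argyros and Hilout [2] enlarged his radius by means of a second, center majorant $f_0$. Other variants use gauge functions [5] or restricted regions [1].

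These analyses bound each error by a function of the preceding one. When the resulting radius is shown to be optimal, the witness is a scalar equation on which NM cycles. Likewise, Rubbens et al. [8] find that a univariate function attains the Lipschitz error bound at every iteration.

We show that, under weak majorants, scalar equations can be strictly worse than all systems. In a cycle at the critical radius, the linearization error has opposite values at two opposite points. On the line, these points are connected only through $x^*$. In higher dimensions one can also go around $x^*$, and the radial condition limits how much the linearization error can change on the way.

This observation leads to two results.

- Theorem 2.1 gives a radius $\rho_{\mathcal X}$ and error bounds under the hypotheses of [2], using three consecutive iterates. It tells exactly when $\rho_{\mathcal X}$ exceeds the best radius $\rho$ for scalar equations.
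- Theorem 2.2 concerns real Hilbert spaces of dimension at least two. For every majorant, Ferreira's requirement $|t-f(t)/f'(t)|<t$ can be relaxed to $|t-f(t)/f'(t)|\le\kappa t$ with $\kappa<\kappa^*$, imposed on an interval $1.52$ times as long as the radius. The constant $\kappa^*$ is sharp. For $f_0=f$ with continuous positive $f''$, the theorem also characterizes the optimality of $\rho$, up to small perturbations, by a shortest path problem.

The radius $\rho$ itself comes from an elementary combination of the radial and center estimates of [2,4,12]. It serves here only as the benchmark to be exceeded.

Section 2 contains the convergence analysis. Section 3 treats special cases and examples.

## 2. Local convergence analysis for NM

We write $U(z,r)$ for the open ball with center $z$ and radius $r$. Let $0<R\le\infty$. Assume that $U(x^*,R)\subset\mathcal D$, $F(x^*)=0$ and $F'(x^*)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$. Assume also that there are continuously differentiable $f_0,f:[0,R)\to\mathbb R$ with
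$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le f_0'(\|x-x^*\|)-f_0'(0), \tag{2.1}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(x_\theta))\|\le f'(\|x-x^*\|)-f'(\theta\|x-x^*\|) \tag{2.2}$$
for $x\in U(x^*,R)$, $\theta\in[0,1]$ and $x_\theta=x^*+\theta(x-x^*)$, where

$(\mathcal H_1)$ $f_0(0)=f(0)=0$ and $f_0'(0)=f'(0)=-1$;

$(\mathcal H_2)$ $f_0'$ and $f'$ are nondecreasing, and $f_0'\le f'$.

These are the hypotheses of [2], without strict monotonicity.

**One-step quantities.** Put $\omega_0=f_0'+1$, $\omega=f'+1$ and
$$e(t)=tf'(t)-f(t)=\int_0^t s\,d\omega(s),\qquad a(t)=\min_{0\le s\le t}\{\omega_0(s)+\omega(t)-\omega(s)\},$$
$$P(t,\gamma)=\int_0^1\min\{t\omega(t)-t\omega(\theta t),\ (t-\gamma)a(t)+ta(\theta t)\}\,d\theta .$$
Let $\nu=\sup\{t<R:a(t)<1\}$, and define
$$\varphi(t)=\frac{P(t,0)}{1-a(t)}\quad(0\le t<\nu),\qquad \rho=\sup\{r\in(0,\nu):\varphi(t)<t\text{ on }(0,r)\}.$$
If $f_0=f$, then $a=\omega$, $\varphi(t)=|t-f(t)/f'(t)|$, and $\rho$ is the radius of [4]. The radius $\rho_0$ of [2] is the supremum of the $r<R$ such that $f'(t)<0$ and $e(t)<t(1-\omega_0(t))$ on $(0,r)$.

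**A distance attached to $f$.** For $0<\theta<1$ let $k_\theta(r)=(\omega(r)-\omega(\theta r))/(1-\theta)$. For $x,y\in U(0,R)\subset\mathcal X$ put
$$\delta(x,y)=\inf_c\ \limsup_{\theta\uparrow1}\int_c k_\theta(\|z\|)\,\|dz\|,\qquad \Delta(t,t')=\sup_{\|x\|=t,\ \|y\|=t'}\delta(x,y),$$
where $c$ ranges over the rectifiable paths from $x$ to $y$ in $U(0,R)$. If $f''$ is continuous on $(0,R)$ and $c$ avoids $0$, the upper limit equals $\int_c\|z\|f''(\|z\|)\,\|dz\|$.

**The new radius.** Call $(t_0,t_1,t_2)\in[0,\nu)^2\times[0,\infty)$ *admissible* if $t_1\le\varphi(t_0)$ and
$$(1-a(t_1))t_2\le P(t_1,\gamma),\qquad t_1(1-\omega(t_1))t_2\le(t_1-\gamma)e(t_1), \tag{2.3}$$
where
$$\gamma=\max\{0,\ (1-a(t_0))t_1+(1-a(t_1))t_2-\Delta(t_0,t_1)\}.$$
Call a triple *critical* if $0<\max\{t_0,t_1\}\le t_2$. Let $T_{\mathcal X}$ be the supremum of the $T\in(0,\nu)$ such that no admissible critical triple has $\max\{t_0,t_1\}\le T$. Set
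$$\rho_{\mathcal X}=\sup\{t\in(0,T_{\mathcal X}):\varphi(t)<T_{\mathcal X}\}.$$

**Theorem 2.1.** *Under the above hypotheses the following assertions hold.*

*(a) Let $\|x_0-x^*\|<\rho_{\mathcal X}$. Define $s_0=\|x_0-x^*\|$, $s_1=\varphi(s_0)$ and*
$$s_{n+2}=\max\{t_2:(t_0,t_1,t_2)\text{ admissible},\ t_0\le s_n,\ t_1\le s_{n+1}\}.$$
*Then NM is well defined, $\|x_n-x^*\|\le s_n$, $s_{n+1}\le\varphi(s_n)$ and $s_n\to0$. The convergence of $\{x_n\}$ is superlinear.*

*(b) We have $\rho_{\mathcal X}\ge\rho\ge\rho_0$. If $\rho<R$, some scalar equation satisfies the hypotheses and has the Newton cycle $\{\rho,-\rho\}$.*

*(c) If $\rho<R$, then $\rho_{\mathcal X}>\rho$ if and only if $\Delta(\rho,\rho)<2\rho(1-a(\rho))$.*

*(d) If $\dim\mathcal X\ge2$, $0<r<R$ and $f''(r)$ exists, then*
$$\Delta(t,t')\le|e(t)-e(r)|+|e(t')-e(r)|+\ell r^2f''(r), \tag{2.4}$$
*with $\ell=4$ in general and $\ell=\pi$ in Hilbert spaces.*

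For the second theorem define, for $\lambda\ge1$,
$$g(\lambda)=2\arctan\lambda-\frac\pi2,\qquad h(\lambda)=\ln\frac{2\lambda^2}{1+\lambda^2},\qquad Q(\lambda)=\frac{\pi+2g(\lambda)}{\lambda(\pi-2h(\lambda))},$$
and put
$$\kappa^*=\max_{\lambda\ge1}Q(\lambda)=1.0530\ldots$$

**Theorem 2.2.** *Let $\mathcal X$ be a real Hilbert space with $\dim\mathcal X\ge2$, and take $f_0=f$.*

*(a) Let $1\le\kappa<\kappa^*$ and $0<1.52\,r<R$. Suppose that*
$$f'(t)<0\quad\text{and}\quad\Bigl|t-\frac{f(t)}{f'(t)}\Bigr|\le\kappa t \tag{2.5}$$
*for $0<t\le1.52\,r$. Then NM is well defined and converges superlinearly to $x^*$ whenever $\|x_0-x^*\|\le r$. If $R=\infty$ and (2.5) holds for all $t>0$, it converges from every $x_0\in\mathcal X$.*

*(b) Let $\kappa>\kappa^*$. There are $f$ and $F:\mathcal X\to\mathcal X$ satisfying the hypotheses with $R=\infty$, such that $f'$ is strictly increasing, (2.5) holds for all $t>0$, and NM has a cycle of period two.*

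*(c) Let $\rho<R$, and let $f''$ be continuous and positive on $(0,R)$. Give the disc $\{z\in\mathbb C:|z|<R\}$ the length element $|z|f''(|z|)\,|dz|$.*

- *If $[-\rho,\rho]$ is not a shortest path, there are $b>1$ and $r>\rho$ such that NM converges to $x^*$ from every point of $U(x^*,r)$, for all operators that satisfy (2.2) with its right side multiplied by $b$.*
- *If $[-\rho,\rho]$ is a shortest path, then for every $b>1$ some such operator has a Newton cycle of period two on the sphere $\|x-x^*\|=\rho$.*

The proofs are divided into lemmas. After a translation, and after replacing $F$ by $F'(x^*)^{-1}F$, we may assume that $x^*=0$ and $F'(0)=I$. We write
$$B(x)=F'(x)-I,\qquad E(x)=F'(x)x-F(x).$$
By (2.2), the map $\theta\mapsto B(\theta x)$ is continuous. Hence
$$E(x)=\int_0^1(B(x)-B(\theta x))x\,d\theta,\qquad \|E(x)\|\le e(\|x\|). \tag{2.6}$$

We begin with the scalar functions.

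**Lemma 2.3.** *The functions $a$ and $\varphi$ are continuous and nondecreasing, and $\varphi(t)=o(t)$ as $t\to0$. Moreover $\rho\ge\rho_0$. If $\rho<R$, then $\rho<\nu$, $\varphi(\rho)=\rho$ and $P(\rho,\gamma)<P(\rho,0)$ for $\gamma>0$, and the scalar equation in Theorem 2.1(b) exists.*

**Proof.** The definition of $a$ gives $a\le\omega_0$ and
$$0\le a(t)-a(s)\le\omega(t)-\omega(s)\qquad(s\le t).$$
It follows that
$$d(s,t)=\min\{|\omega(t)-\omega(s)|,\ a(s)+a(t)\}$$
is a continuous pseudometric with $d(0,t)=a(t)$. It is nondecreasing in $t\ge s$, and
$$P(t,0)=\int_0^td(s,t)\,ds\le\min\{e(t),\,2ta(t)\}.$$
This proves the statements about $a$ and $\varphi$, as well as $\rho\ge\rho_0$.

Let $\rho<R$. By continuity, $P(\rho,0)\le\rho(1-a(\rho))$. If $a(\rho)=1$, the right side vanishes, while the left side is positive because $d(0,\rho)=1$. Hence $\rho<\nu$, and so $\varphi(\rho)=\rho$. In particular $a(\rho)>0$. At $\theta=0$ the integrand of $P(\rho,\gamma)$ is $(\rho-\gamma)a(\rho)$ for $\gamma\ge0$, which gives the strict inequality.

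Finally, define the odd function
$$F_1(y)=\int_0^y\bigl(1-a(\rho)+d(|s|,\rho)\bigr)\,ds. \tag{2.7}$$
Then $F_1'(0)=1$ and $|F_1'(y)-F_1'(\theta y)|\le d(\theta|y|,|y|)$, so (2.1) and (2.2) hold. The Newton iterate of $\rho$ is $-\varphi(\rho)=-\rho$. $\square$

The next lemma shows that a Newton step can attain its worst case only if the triangle inequality between the old and new errors is an equality.

**Lemma 2.4.** *Let $t=\|x\|<\nu$. Then $\|B(x)\|\le a(t)$, and the Newton iterate $x_+$ of $x$ exists and satisfies*
$$x_++B(x)x_+=E(x). \tag{2.8}$$
*With $t_+=\|x_+\|$ and $\gamma=t+t_+-\|x-x_+\|\ge0$,*
$$(1-a(t))t_+\le P(t,\gamma),\qquad t(1-\omega(t))t_+\le(t-\gamma)e(t). \tag{2.9}$$
*In particular $t_+\le\varphi(t)$.*

**Proof.** Write $B(x)=B(\theta x)+(B(x)-B(\theta x))$ and apply (2.1) and (2.2). This gives $\|B(x)\|\le a(t)<1$. The Banach lemma shows that $F'(x)$ is invertible, and (2.8) is a rearrangement of (1.2).

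By convexity,
$$\|\sigma x-x_+\|\le t_++\sigma(t-\gamma)\qquad(0\le\sigma\le1). \tag{2.10}$$
Let $S\subset[0,1]$ have measure $\sigma$. From (2.6) and (2.8),
$$x_+=\int_{[0,1]\setminus S}(B(x)-B(\theta x))x\,d\theta-\int_SB(\theta x)x\,d\theta+B(x)(\sigma x-x_+).$$
Take norms, and let $S$ be the set on which the second entry of the minimum defining $P$ is the smaller. This proves the first inequality in (2.9).

For the second, summation by parts over partitions $0=\theta_0<\dots<\theta_k=1$ with mesh tending to zero gives
$$x_+=\lim\sum_i\bigl(B(\theta_ix)-B(\theta_{i-1}x)\bigr)(\theta_ix-x_+).$$
By (2.2) and (2.10), $t_+\le\omega(t)t_++(t-\gamma)e(t)/t$ when $t>0$. The case $t=0$ is trivial. $\square$

We now compare different rays.

**Lemma 2.5.** *For $x,y\in U(0,R)$ we have $\|E(x)-E(y)\|\le\delta(x,y)$. The function $\Delta$ is continuous, and (2.4) holds.*

**Proof.** Put
$$H_\theta(x)=\frac{F(x)-\theta^{-1}F(\theta x)}{1-\theta}.$$
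Then $H_\theta'(x)=(F'(x)-F'(\theta x))/(1-\theta)$, whose norm is at most $k_\theta(\|x\|)$ by (2.2). Thus, for every rectifiable path $c$ from $x$ to $y$,
$$\|H_\theta(x)-H_\theta(y)\|\le\int_ck_\theta(\|z\|)\,\|dz\|. \tag{2.11}$$
As $\theta\uparrow1$, $H_\theta(x)$ tends to the derivative of $\theta\mapsto\theta^{-1}F(\theta x)$ at $1$, which is $E(x)$. This proves the first assertion.

The same differentiation, applied to $\int_0^t\omega(s)\,ds$, gives
$$\lim_{\theta\uparrow1}\int_r^tk_\theta(s)\,ds=e(t)-e(r). \tag{2.12}$$
Hence the pseudometric $\delta$ satisfies $\delta(ru,tu)\le|e(t)-e(r)|$ for unit vectors $u$, and $\Delta$ is continuous.

To obtain (2.4), join $x$ and $y$ radially to the sphere of radius $r$, and connect the two new points on that sphere. There $k_\theta(r)\to rf''(r)$. By Gołąb's theorem, the unit circle of a normed plane has length at most $8$ (see [9]). The connecting arc can therefore be chosen of length at most $4r$, and at most $\pi r$ in a Hilbert space. $\square$

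**Lemma 2.6.** *Let $T<\nu$, and let $\mathcal A\subset[0,T]^2\times[0,\infty)$ be closed. Suppose that $\mathcal A$ contains $(0,0,0)$, contains no critical triple, and satisfies $t_2\le\varphi(t_1)$ at each of its points. Given $s_0,s_1\in[0,T]$, define*
$$s_{n+2}=\max\{t_2:(t_0,t_1,t_2)\in\mathcal A,\ t_0\le s_n,\ t_1\le s_{n+1}\}.$$
*Then $s_n\le T$ for all $n$, and $s_n\to0$.*

**Proof.** The set $\mathcal A$ is compact, so the maxima exist. Since no triple is critical, $s_{n+2}\le S_n:=\max\{s_n,s_{n+1}\}$. Thus $S_n$ decreases to $S=\limsup s_n$.

Along a subsequence, the maximizing triples converge to a point $(t_0,t_1,S)\in\mathcal A$ with $\max\{t_0,t_1\}\le S$. If $S>0$, then $t_1>0$ because $S\le\varphi(t_1)$. The limit triple would then be critical. $\square$

**Proof of Theorem 2.1.** Let $x_0,x_1,x_2$ be consecutive iterates with norms $t_0,t_1,t_2$, where $t_0,t_1<\nu$. By (2.8) and Lemma 2.5,
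$$\|x_1-x_2\|\le a(t_0)t_1+a(t_1)t_2+\Delta(t_0,t_1).$$
The right sides of (2.9) are nonincreasing in $\gamma$, so $(t_0,t_1,t_2)$ is admissible.

In (a) we have $T=\max\{s_0,s_1\}<T_{\mathcal X}$. Apply Lemma 2.6 to the admissible triples with $t_0,t_1\le T$. Induction shows that $x_n$ exists and $\|x_n\|\le s_n$. The convergence is superlinear because $\|x_{n+1}\|\le\varphi(\|x_n\|)$ and $\varphi(t)=o(t)$.

An admissible critical triple with $T=\max\{t_0,t_1\}$ satisfies $T\le t_2\le\varphi(T)$, so $T\ge\rho$. Hence $T_{\mathcal X}\ge\rho$ and $\rho_{\mathcal X}\ge\rho$. Together with Lemma 2.3, this proves (b).

For (c), continuity of $\varphi$ shows that $\rho_{\mathcal X}>\rho$ if and only if $T_{\mathcal X}>\rho$. By compactness, $T_{\mathcal X}=\rho$ if and only if some admissible critical triple has $\max\{t_0,t_1\}=\rho$. Since $\varphi(t)<t$ on $(0,\rho)$ and $\varphi(\rho)=\rho$, this triple can only be $(\rho,\rho,\rho)$.

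If the corresponding $\gamma$ is positive, the first inequality in (2.3) fails, by Lemma 2.3. If $\gamma=0$, both inequalities hold, because
$$\rho(1-\omega(\rho))\le\rho(1-a(\rho))=P(\rho,0)\le e(\rho).$$
This proves (c). Part (d) is contained in Lemma 2.5. $\square$

From now on in this section, $\mathcal X$ is a real Hilbert space of dimension at least two and $f_0=f$. The first estimate below is obtained by averaging over stereographic images of great semicircles. Averaging of this kind is familiar from Pu's inequality [6], and the weight comes from Abel's integral equation.

**Lemma 2.7.** *If $\|x\|=\|y\|=T>0$, $\lambda>1$ and $\lambda T<R$, then*
$$g(\lambda)\,\|E(x)-E(y)\|\le\pi\bigl(e(\lambda T)-e(T)\bigr). \tag{2.13}$$
*If $0<\|x\|=\tau<\|y\|=T<R$, then*
$$\|E(x)-E(y)\|\le\bigl(e(T)-e(\tau)\bigr)\Bigl(1+\frac{\pi^2}{\ln^2(T/\tau)}\Bigr)^{1/2}. \tag{2.14}$$

**Proof.** Use polar coordinates $(r,\vartheta)$ in a plane containing $x$ and $y$, and let $\alpha\le\pi$ be the angle between them. Estimate (2.14) follows from (2.11) and (2.12) along the logarithmic spiral from $x$ to $y$.

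For (2.13), rescale so that $T=1$. Put $z(r)=(r-r^{-1})/2$ and $\zeta=z(\lambda)$, so that $\arctan\zeta=g(\lambda)$. For $0<b<\zeta$ consider the curve
$$z(r)=b\sin\vartheta,\qquad 0\le\vartheta\le\pi .$$
On each of its two halves the length element is $\sqrt{(1+b^2)/(b^2-z(r)^2)}\,dr$. Multiplying its angles by $\alpha/\pi$ gives a path from $x$ to $y$ without increasing this element. By (2.11),
$$\|H_\theta(x)-H_\theta(y)\|\le2\sqrt{1+b^2}\int_{\{r>1:\ z(r)<b\}}\frac{k_\theta(r)\,dr}{\sqrt{b^2-z(r)^2}} .$$
Multiply by $b/\sqrt{(1+b^2)(\zeta^2-b^2)}$ and integrate over $0<b<\zeta$. We have
$$\int_0^\zeta\frac{b\,db}{\sqrt{(1+b^2)(\zeta^2-b^2)}}=\arctan\zeta,\qquad\int_z^\zeta\frac{b\,db}{\sqrt{(b^2-z^2)(\zeta^2-b^2)}}=\frac\pi2 .$$
Tonelli's theorem therefore gives
$$g(\lambda)\|H_\theta(x)-H_\theta(y)\|\le\pi\int_1^\lambda k_\theta(r)\,dr.$$
Let $\theta\uparrow1$ and use (2.12). $\square$

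**Lemma 2.8.** *The maximum of $Q$ is attained at a point $\lambda^*\in(1.43,1.44)$, and $1.0530<\kappa^*<1.0531$.*

**Proof.** Let $M=\pi-2h$, so that $M>1$. Then
$$\frac{\lambda Q'(\lambda)}{Q(\lambda)}=\frac{\lambda}{(1+\lambda^2)\arctan\lambda}+\frac4{(1+\lambda^2)M}-1 .$$
The first term decreases on $[1,\infty)$. Since $(\lambda^2M)'=2\lambda M-4\lambda/(1+\lambda^2)>0$, we have $\lambda^2M\ge\pi$. Hence $((1+\lambda^2)M)'=2(\lambda^2M-2)/\lambda>0$, and the second term decreases too.

The displayed expression equals $0.00378\ldots$ at $1.43$ and $-0.00202\ldots$ at $1.44$. Also $Q(1.43)=1.053022\ldots$. Consequently
$$Q(1.43)\le\kappa^*\le Q(1.43)(1.44/1.43)^{0.0038}<1.0531.\qquad\square$$

**Lemma 2.9.** *Assume the hypotheses of Theorem 2.2(a). Let $\mathcal A$ be the closure of the set of triples $(\|x_0\|,\|x_1\|,\|x_2\|)$ of consecutive Newton iterates with $\|x_0\|,\|x_1\|\le\kappa r$. Then $\mathcal A$ contains no critical triple.*

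**Proof.** *Step 1: inequalities for three iterates.* Let $x_0,x_1,x_2$ be nonzero consecutive iterates as in the statement. Put $t_i=\|x_i\|$, $v_i=x_i/t_i$ and
$$T=\max\{t_0,t_1\},\qquad\tau=\min\{t_0,t_1\},\qquad V=\|E(x_0)-E(x_1)\|.$$
Let $2\beta\in[0,\pi]$ be the angle between $v_1$ and $-v_2$. Then $\|x_1-x_2\|^2=(t_1+t_2)^2-4t_1t_2\sin^2\beta$. In the step from $x_1$ to $x_2$, the number $\gamma$ of Lemma 2.4 is therefore at least $2t_1t_2\sin^2\beta/(t_1+t_2)$. By (2.9),
$$t_1\le\varphi(t_0),\qquad t_2\le\varphi(t_1)\Bigl(1-\frac{2t_2\sin^2\beta}{t_1+t_2}\Bigr). \tag{2.15}$$

For $i=0,1$ put $p_i=(1-\omega(t_i))t_{i+1}$ and $q_i=(e(t_i)^2-p_i^2)^{1/2}$. By (2.8), $\langle E(x_i),v_{i+1}\rangle\ge p_i$. By (2.6), the component of $E(x_i)$ orthogonal to $v_{i+1}$ has norm at most $q_i$. Testing with a unit vector that makes the angle $\beta$ with both $v_1$ and $-v_2$, we get
$$V\ge(p_0+p_1)\cos\beta-(q_0+q_1)\sin\beta. \tag{2.16}$$

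Note that $\lambda^*T<1.52\,r$. Moving the inner one of $x_0,x_1$ radially to the sphere of radius $T$ and applying (2.13) gives
$$\bigl(V-e(T)+e(\tau)\bigr)g(\lambda)\le\pi\bigl(e(\lambda T)-e(T)\bigr)\qquad(1<\lambda\le\lambda^*). \tag{2.17}$$
If $\tau<T$, then $V$ also obeys the bound (2.14).

Now suppose that $\mathcal A$ contains a critical triple. Its entries are positive, since $t_1\le\varphi(t_0)$ and $t_2\le\varphi(t_1)$. Passing to a subsequence along which $V$ and $\beta$ converge, we obtain (2.14)–(2.17) for this triple as well. Rescale so that $T=1\le t_2$.

*Step 2: normalization.* Put
$$m=1-\omega(1),\quad j=\omega(1)-\omega(\tau),\quad\varepsilon=\varphi(1)-1,\quad\eta=\varphi(t_1)-1,\quad\sigma=1-t_1 .$$
Whether $\tau=t_0$ or $\tau=t_1$, (2.15) gives $\varphi(\tau)\ge1$. With (2.5) and Lemma 2.8, this yields
$$0\le\eta\le\varepsilon<0.0531,\qquad\tau\ge1/\kappa>0.9495,\qquad0\le\sigma<0.0505 .$$
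We have $e(1)=(1+\varepsilon)m$ and $\tau j\le e(1)-e(\tau)\le j$. Therefore
$$0\le\varphi(\tau)-1=\frac{e(\tau)-m-j}{m+j}\le\varepsilon-\frac{(1+\tau)j}{m}. \tag{2.18}$$
In particular $j<0.028\,m$.

Since $t_2\ge1\ge t_1$, (2.15) implies $1\le(1+\eta)\cos^2\beta$. Hence
$$\cos\beta\ge1-\frac\eta2,\qquad\sin^2\beta\le\frac\eta{1+\eta}. \tag{2.19}$$
Considering the cases $t_1=1$ and $t_1<1$ separately, we find $p_i\ge(1-\sigma)m$ and
$$p_0+p_1\ge2m+j-\sigma m,\qquad q_i^2\le m^2(2\varepsilon+\varepsilon^2+2\sigma). \tag{2.20}$$

*Step 3: a lower bound for $V$.* The estimates of Step 2 give $\cos\beta>0.973$, $\sin\beta<0.225$ and $q_i<0.459\,m$. Thus $V>1.69\,m$ by (2.16).

We claim that
$$\eta+\sigma\le\varepsilon. \tag{2.21}$$
This is clear if $\sigma=0$. If $\sigma>0$, then $t_1=\tau$. Since $|\ln\tau|\ge\sigma$, (2.14) gives $V\le3.15\,j/\sigma$. Hence
$$\frac{(1+\tau)j}{m}\ge\frac{1.9495\cdot1.69}{3.15}\,\sigma\ge\sigma,$$
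and (2.21) follows from (2.18).

By (2.21), $\eta(2\varepsilon+2\sigma)\le2\varepsilon^2$. So (2.19) and (2.20) give
$$q_i^2\sin^2\beta\le m^2\,\frac{2\varepsilon^2+\eta\varepsilon^2}{1+\eta}\le2\varepsilon^2m^2.$$
Returning to (2.16), we obtain
$$V\ge2m+j-(\sigma+\eta)m-\frac{j\eta}2-2\sqrt2\,\varepsilon m\ge2m+j-3.85\,\varepsilon m .$$
Thus $W:=V-e(1)+e(\tau)$ satisfies
$$W\ge m(2-3.85\,\varepsilon)>0. \tag{2.22}$$

*Step 4: an upper bound for $W$.* By (2.17), $e(s)-e(1)\ge Wg(s)/\pi$ on $[1,\lambda^*]$. Write $\lambda=\lambda^*$. Since $d\omega=de/s$ and $h'(s)=g'(s)/s$, integration by parts gives
$$\omega(\lambda)-\omega(1)=\frac{e(\lambda)-e(1)}\lambda+\int_1^\lambda\frac{e(s)-e(1)}{s^2}\,ds\ge\frac W\pi h(\lambda).$$
Insert these two bounds in $e(\lambda)\le\kappa\lambda(1-\omega(\lambda))$, which is (2.5). The result is
$$\frac W\pi\bigl(g(\lambda)+\kappa\lambda h(\lambda)\bigr)\le m(\kappa\lambda-1-\varepsilon).$$
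The inequality $\kappa<Q(\lambda)$ says that $2(g(\lambda)+\kappa\lambda h(\lambda))>\pi(\kappa\lambda-1)$. Also $0<\kappa\lambda-1<0.5165$ by Lemma 2.8. Therefore
$$W<m\Bigl(2-\frac{2\varepsilon}{\kappa\lambda-1}\Bigr)\le m(2-3.87\,\varepsilon),$$
which contradicts (2.22). $\square$

The last lemma produces cycles.

**Lemma 2.10.** *Let $u$ be a unit vector, and let $L\ge0$ be continuous on $(0,R)$ and integrable near $0$. Let $\psi:U(0,R)\to\mathbb R$ be odd, of class $C^1$ and zero near $0$. Suppose that $\|\nabla\psi(x)\|\le\|x\|L(\|x\|)$ and that $\nabla\psi$ is parallel to $u$ on $\mathbb Ru$. Let $0<t<R$, and suppose that $y(s)=\psi(su)$ is nonnegative on $[0,t]$ with $y(t)>0$. Put*
$$S=\frac{2y(t)}t+\int_0^t\frac{y(s)}{s^2}\,ds,\qquad F(x)=x-\frac uS\int_0^1\frac{\psi(\theta x)}{\theta^2}\,d\theta .$$
*Then $F(0)=0$, $F'(0)=I$, and (2.2) holds with $\omega(r)=S^{-1}\int_0^rL(s)\,ds$. Moreover, NM has the cycle $\{tu,-tu\}$.*

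**Proof.** We have
$$(F'(x)-F'(\theta x))v=-\frac uS\int_\theta^1\frac{\langle\nabla\psi(sx),v\rangle}s\,ds,$$
which gives (2.2). Integration by parts gives $E(x)=-\psi(x)u/S$. It also shows that $F'(tu)=I-k\langle\cdot,u\rangle u$, where
$$k=\frac1S\int_0^t\frac{y'(s)}s\,ds=1-\frac{y(t)}{tS}<1 .$$
So $F'(tu)$ is invertible, and the Newton iterate of $tu$ is $-y(t)u/(S(1-k))=-tu$. Since $F$ is odd, the cycle follows. $\square$

**Proof of Theorem 2.2.** (a) Apply Lemma 2.6 to the set $\mathcal A$ of Lemma 2.9, with $T=\kappa r$, $s_0=r$ and $s_1=\kappa r$. By induction, $x_n$ exists and $\|x_n\|\le s_n\to0$. Lemma 2.4 gives superlinear convergence.

(b) Let $0<\epsilon<1/2$. Choose a smooth nondecreasing $\chi$ equal to $0$ on $[0,1-\epsilon]$ and to $1$ on $[1,\infty)$. With $r=\|x\|$, put
$$Z(x)=\frac{2\langle x,u\rangle}{1+r^2},\qquad\psi(x)=\frac{\chi(r)}\pi\arcsin\bigl((1-\epsilon)Z(x)\bigr).$$
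A direct computation gives $\|\nabla Z\|=2\sqrt{1-Z^2}/(1+r^2)$. Hence Lemma 2.10 applies with $t=1$ and the positive function
$$L(r)=\frac{\chi'(r)}{2r}+\frac{2\chi(r)}{\pi r(1+r^2)}+\epsilon\max\{1-r,0\}.$$

Let $\epsilon\to0$. Then $S\to1$, while $e(1)$ and $\omega(1)$ tend to $1/2$. For $r\ge1$,
$$e(r)=e(1)+\frac{g(r)}{\pi S},\qquad\omega(r)=\omega(1)+\frac{h(r)}{\pi S}.$$
Since $h<\ln2<\pi/2$, we have $f'<0$ everywhere for small $\epsilon$, and $\varphi(r)/r\to Q(r)$ uniformly on $[1,\infty)$. On $[1-\epsilon,1]$ we have $\varphi(r)/r\le\varphi(1)/(1-\epsilon)\to1$. On $(0,1-\epsilon]$ we have $\varphi(r)/r=O(\epsilon)$. Thus (2.5) holds for all $t>0$ when $\epsilon$ is small.

(c) Put $w(r)=rf''(r)$, and let $\operatorname{dist}$ be the path distance in the disc. The segment $[-\rho,\rho]$ has length $2e(\rho)=2\rho(1-\omega(\rho))$.

Suppose first that a shorter path exists. It avoids $0$, because reaching $0$ from $\pm\rho$ costs at least $e(\rho)$. After its polar angle is multiplied by a constant of modulus at most one, it joins any two prescribed points of norm $\rho$ within a plane of $\mathcal X$. Its length does not increase. Hence $\Delta(\rho,\rho)<2e(\rho)$, and $T_{\mathcal X}>\rho$ by Theorem 2.1(c).

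Fix $T\in(\rho,T_{\mathcal X})$. Replacing $\omega$ by $b\omega$ multiplies $a,e,P$ and $\Delta$ by $b$; denote the resulting one-step function by $\varphi_b$. For $b>1$ close to $1$, no admissible critical triple has $\max\{t_0,t_1\}\le T$. Otherwise such triples would accumulate, as $b\downarrow1$, at an admissible critical triple for $\omega$. Indeed, they are bounded, and they stay away from $0$ because $\varphi_b(t)=o(t)$ uniformly for $1\le b\le2$. Finally, $r<T$ and $\varphi_b(r)<T$ for $b$ close to $1$ and $r>\rho$ close to $\rho$. Theorem 2.1(a) now gives the first assertion.

Suppose next that the segment is a shortest path. Put
$$\psi_0(z)=\tfrac12\bigl(\operatorname{dist}(z,-\rho)-\operatorname{dist}(z,\rho)\bigr).$$
This function is odd, invariant under conjugation and $1$-Lipschitz for $\operatorname{dist}$. Hence $|\psi_0(z)|\le e(|z|)$ and $|\nabla\psi_0|\le w$ almost everywhere. Since $\psi_0(\rho)=e(\rho)$, it follows that $\psi_0(s)=e(s)$ on $[0,\rho]$.

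Let $\epsilon>0$. Take a locally finite smooth partition of unity $(\zeta_i)_{i\ge1}$ with compact supports in the punctured disc. Because $w$ is continuous and positive there, we can choose mollifications $\psi_i$ of $\psi_0$ such that, on the support of $\zeta_i$,
$$|\psi_i-\psi_0|\le\epsilon,\qquad|\nabla\psi_i|\le(1+\epsilon/2)w,\qquad|\psi_i-\psi_0|\,|\nabla\zeta_i|\le2^{-i-1}\epsilon w .$$
Then $\Psi=\sum\zeta_i\psi_i$ is smooth, $|\Psi-\psi_0|\le\epsilon$ and $|\nabla\Psi|\le(1+\epsilon)w$. By averaging, we may assume that $\Psi$ has the two symmetries of $\psi_0$.

Choose an odd $C^1$ function $\chi$ that vanishes on $[-2\epsilon,2\epsilon]$ and satisfies $0\le\chi'\le1$ and $|\chi(s)-s|\le3\epsilon$. With $x^\perp=x-\langle x,u\rangle u$, define
$$\psi(x)=\chi\bigl(\Psi(\langle x,u\rangle+i\|x^\perp\|)\bigr),\qquad\psi(0)=0 .$$
This function vanishes near $0$. It is $C^1$, with gradient parallel to $u$ on $\mathbb Ru$, because $\Psi$ is invariant under conjugation. For small $\epsilon$, Lemma 2.10 applies with $L=(1+\epsilon)f''$ and $t=\rho$.

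As $\epsilon\to0$, $y(s)\to e(s)$ on $[0,\rho]$. Fatou's lemma gives
$$\liminf S\ge\frac{2e(\rho)}\rho+\int_0^\rho\frac{e(s)}{s^2}\,ds=\frac{e(\rho)}\rho+\omega(\rho)=1 .$$
Thus $(1+\epsilon)/S\le b$ for small $\epsilon$, which proves the second assertion. $\square$

**Remark 2.11.** (a) We have $\varphi\le e/(1-\omega_0)$ on $(0,\rho_0)$, and the right side is the iteration function of [2]. So the error estimates of [2] remain valid, and our $s_n$ never exceeds the majorizing sequence used there.

(b) If $\rho=\rho_0<R$, then
$$P(\rho,0)\le e(\rho)\le\rho(1-\omega_0(\rho))\le\rho(1-a(\rho))=P(\rho,0).$$
Equality forces $a(\rho)=\omega(\rho)$, that is, $f_0=f$ on $[0,\rho]$. The optimality statement in [2, Theorem 2.1(c) and Lemma 2.10] therefore needs this extra assumption. The optimality statements in [4,12] range over all spaces, including $\mathbb R$, and are not contradicted by our results.

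(c) When $\rho_{\mathcal X}>\rho$, we do not claim that $\rho_{\mathcal X}$ is optimal. In Theorem 2.2(a), the factor $1.52$ is not claimed to be optimal, and the endpoint $\kappa=\kappa^*$ is left open.

## 3. Special cases and applications

### 3.1. Hölder-type conditions

For these conditions the dimension brings no gain.

**Proposition 3.1.** *Let $\omega_0(t)=L_0t^p$ and $\omega(t)=Lt^p$, where $0<L_0\le L$ and $0<p\le1$. Put*
$$K=\int_0^1\min\{L(1-\theta^p),\,L_0(1+\theta^p)\}\,d\theta,$$
*and suppose that $(L_0+K)^{-1/p}<R$. Then $\rho_{\mathcal X}=\rho=(L_0+K)^{-1/p}$, and this radius is optimal in every nonzero real Banach space.*

**Proof.** Here $a=\omega_0$ and $\varphi(t)=Kt^{p+1}/(1-L_0t^p)$, which gives $\rho$. Choose a unit vector $u$ and a functional $l$ with $\|l\|=l(u)=1$. With $F_1$ from (2.7), put
$$F(x)=x+\bigl(F_1(l(x))-l(x)\bigr)u.$$
The pseudometric $d$ is homogeneous of degree $p$, so
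$$\|F'(x)-F'(\theta x)\|\le d(\theta|l(x)|,|l(x)|)\le d(\theta\|x\|,\|x\|).$$
Thus (2.1) and (2.2) hold, and NM has the cycle $\{\rho u,-\rho u\}$. $\square$

### 3.2. Generalized Lipschitz conditions

Let $f_0=f$ and $\omega(t)=\int_0^tL(s)\,ds$, as in [11,12].

**Proposition 3.2.** *Let $\dim\mathcal X\ge2$ and $\rho<R$, and let $L$ be continuous at $\rho$. If $\varphi'(\rho)<4/\ell$, then $\rho_{\mathcal X}>\rho$. In a Hilbert space, the condition reads $\varphi'(\rho)<4/\pi$.*

**Proof.** Since $\varphi(\rho)=\rho$, we have $\varphi'(\rho)=2\rho L(\rho)/(1-\omega(\rho))$. Now (2.4) with $r=\rho$ gives
$$\Delta(\rho,\rho)\le\ell\rho^2L(\rho)<2\rho(1-\omega(\rho)).$$
Apply Theorem 2.1(c). $\square$

In each of the following examples, $R=\infty$ and $L=1$ on $(0,2/3)$. Hence $\rho_0=\rho=2/3$, and this radius is optimal on the line.

**Example 3.3.** Let $\omega(t)=\min\{t,3/4\}$. We show that $\rho_{\mathcal X}=\infty$ in every real Banach space of dimension at least two.

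Suppose that $(t_0,t_1,t_2)$ is admissible and critical. Its smallest entry $\tau$ is positive and satisfies $\varphi(\tau)\ge\tau$, so all entries are at least $2/3$. Taking $r>3/4$ in (2.4) gives
$$\Delta(t_0,t_1)\le\tfrac34\sum_{i=0}^1\bigl(\tfrac34-\omega(t_i)\bigr).$$
Since $t_2\ge t_1\ge2/3$,
$$\gamma\ge\sum_{i=0}^1\Bigl[\tfrac14t_1+\bigl(\tfrac34-\omega(t_i)\bigr)\bigl(t_1-\tfrac34\bigr)\Bigr]\ge\frac{t_1}2-\frac1{72}\ge\frac{23}{48}t_1 .$$
Also $\varphi(t)\le3t/2$ for all $t$. The second inequality in (2.3) now yields $t_2\le\frac32\cdot\frac{25}{48}t_1<t_1$, a contradiction.

**Example 3.4.** The same conclusion can hold with $f'$ strictly increasing, as required in [2,4]. Let $L(t)=2/(27t^2)$ for $t>2/3$. For such $t$,
$$t(1-\omega(t))-e(t)=\frac29\Bigl(t-\frac23\Bigr)-\frac2{27}\ln\frac{3t}2>0 .$$
Thus $\varphi(t)<t$ for all positive $t\ne2/3$, and the only possible admissible critical triple is $(\rho,\rho,\rho)$.

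Let $\dim\mathcal X\ge2$. Letting $r\downarrow2/3$ in (2.4) gives
$$\Delta(\rho,\rho)\le\frac8{27}<\frac49=2\rho(1-\omega(\rho)).$$
This excludes the triple, so $\rho_{\mathcal X}=\infty$.

**Example 3.5.** Let $c=21/31$, and define
$$\omega(t)=t\quad(t\le c),\qquad\omega(t)=1-(1-c)(c/t)^{21/41}\quad(t\ge c).$$
We have $\varphi(c)=1.05\,c$. For $t>c$, the functions $e(t)$ and $1.05\,t(1-\omega(t))$ have the same derivative. Hence $\varphi(t)=1.05\,t$ for $t\ge c$, and $\varphi(t)\le1.05\,t$ everywhere.

The scalar function $F(y)=-\operatorname{sign}(y)f(|y|)$ satisfies (2.2), and its Newton iterates tend to infinity in modulus whenever $|x_0|>2/3$. In contrast, on a real Hilbert space of dimension at least two, Theorem 2.2(a) shows that NM converges from every starting point, for every operator satisfying (2.2) with this majorant.
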